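# How Many Sorts Does It Take to Estimate a Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Sort and Snap estimator of Jacobs et al. (2025) uses a sample only through the order of its counts, and must be told which probabilities to attach to that order. We ask whether sorting can supply the probabilities as well. Observations from an arbitrary distribution on $k$ symbols arrive in batches of sizes we choose, and each batch reveals only the list of symbols in order of frequency. We show that the minimax $L_1$ risk with $m$ such lists is $2(1-m/\log^*k)_++o(1)$, where $\log^*$ is the iterated logarithm. For accuracy $\epsilon$, the number of lists that is necessary and sufficient has order $\log^*k+\epsilon^{-2}$. These lists can be formed from $O(k/\epsilon^2)$ observations in total, the order needed even when all counts are visible. For a Zipfian law with a large alphabet and an unknown decay rate above one, two lists suffice and one does not.

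## 1 INTRODUCTION

Word lists, best-seller charts and popularity tables are often published without the counts behind them. Jacobs et al. (2025) show that such a list can give an excellent estimate of a distribution $p$ on $[k]=\{1,\dots,k\}$. Their Sort and Snap estimator orders the symbols by count and gives the $j$th symbol the $j$th largest probability of a known Zipfian law. When $k$ grows slowly with the sample size, its $L_1$ risk is exponentially small.

In that estimator the data determine the order, and prior knowledge determines the values. We remove the prior knowledge. Call the ordered list produced by one batch of observations a *sort*. *If nothing is known about $p$, how many sorts does it take to estimate it?*

Neither very large nor very small batches look useful. A large batch gives the same list for $(0.7,0.3)$ as for $(0.8,0.2)$, and a batch of size one reveals a single observation. Nevertheless, well chosen batch sizes make the answer almost independent of $k$. The dependence that remains is exactly the iterated logarithm.

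**Prior Work** Valiant and Valiant (2016) use estimation with known values and unknown labels as a benchmark, and compete with it using the counts. Dyer and Owen (2012) determine how much of a single sort is correct under a Zipfian law. Karlin (1967) and Chebunin and Kovalevskii (2019) relate the decay rate to the number of distinct symbols observed, which a sort with randomly broken ties conceals.

A sort resembles a ranking from a random utility model (Thurstone, 1927). Hajek et al. (2014) give minimax bounds in that setting for a fixed noise law and utilities in a bounded range. In our problem the ratios of probabilities are unbounded, and the batch size sets the noise level.

We know of no earlier treatment of our question. The best bound we can extract from existing results comes from Birgé (1987), who estimates a monotone distribution from $O(\epsilon^{-3}\log k)$ observations (see Daskalakis et al. (2013) for the discrete version). One large sort finds the order, and sorts of size one supply the observations. Together with the empirical proportion estimator (EPE), this shows that $O(\min\{\epsilon^{-3}\log k,\ \epsilon^{-2}k\})$ sorts suffice.

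Our estimator borrows Birgé's geometrically growing bins, the breaking of rankings into pairwise comparisons (Azari Soufiani et al., 2014), and the minimum distance method (Wolfowitz, 1957).

**Our Contributions** First, we find the limiting minimax risk for every number of sorts. It falls along a straight line from $2$ to $0$, reaching $0$ at $\log^*k$ sorts (Theorem 4.1).

Second, we show that the risk then decays at the parametric rate, with constants free of $k$ (Theorem 4.2). This improves $\epsilon^{-3}\log k$ to the optimal $\log^*k+\epsilon^{-2}$. Discarding the counts costs only a constant factor in the number of observations.

Third, we return to Zipfian laws. There the overlap of two sorts can replace knowledge of the decay rate (Theorem 4.3).

## 2 NOTATION AND DEFINITIONS

Let $\mathcal S_k$ be the set of distributions on $[k]$, where $k\ge2$, and let $\mathcal S_k^\downarrow$ be the non-increasing ones. Write $x^\downarrow$ for the decreasing rearrangement of a vector $x$, and $x(I)=\sum_{i\in I}x_i$. Intervals of symbols consist of integers. The number of applications of $\log_2$ needed to bring $x$ to at most $1$ is $\log^*x$, and we set
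$$\Lambda=\log^*k.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

A **sort of size $n$** is obtained by drawing $n$ fresh independent observations from $p$ and listing all $k$ symbols by decreasing count, with ties broken uniformly at random. Only the list is revealed.

An **$m$-sort estimator** requests at most $m$ sorts and outputs $\hat p\in\mathcal S_k$. It may choose the sizes randomly and adaptively. The minimax risk over such estimators is
$$R(k,m)=\inf_{\hat p}\sup_{p\in\mathcal S_k}\mathbb E\|\hat p-p\|_1.$$

For a **Poisson sort of rate $a$**, the estimator draws $N\sim\mathrm{Poi}(a)$ and requests a sort of size $N$. The hidden counts are then independent, with $X_i\sim\mathrm{Poi}(ap_i)$. From such a sort we compute
$$Y_i=\mathbb I(i\text{ is among the first }\min(N,k)\text{ symbols}),\qquad Z_{ij}=\mathbb I(i\text{ precedes }j),$$
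with the convention $Z_{ii}=1/2$.

Finally, let $\zeta_s(j)=j^{-s}/\sum_{i\le k}i^{-s}$. The class $\mathcal P_{s,k}$ of $s$-Zipfian laws consists of all relabelings of $\zeta_s$.

## 3 MULTIPLE SORT ESTIMATORS

The ***Tower Sort and Snap*** estimator has integer parameters $r\ge1$ and $h\ge0$, and a parameter $\delta\in[1/k,1/100]$.

**Ordering** Request a sort of size $kr$, and rename the symbols so that it reads $1,2,\dots,k$. Let $\tilde p$ denote the true distribution under the new names.

**Bands And Bins** Let $K$ be the largest power of $8$ not exceeding $\delta k$. Let $8^L$ be the smaller of $K$ and the least power of $8$ that is at least $64r^3$. Divide $[k]$ into three kinds of bands.

- The *head bands* are $H_\ell=[8^\ell,8^{\ell+1})$ for $0\le\ell<L$. Cut $H_\ell$ into bins of $b_\ell=2^{\min(\ell,L-\ell)}$ consecutive symbols, and put $r_\ell=\lceil r/\sqrt{b_\ell}\rceil$.
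- The *tower bands* are $M_t=[a_t,a_{t+1})$ for $0\le t<T$. Here $a_0=8^L$, $a_{t+1}=\min(K,\lceil2^{\sqrt{a_t}}\rceil)$, and $T$ is the first index with $a_T=K$. Cut $M_t$ into bins from the left, giving the bin that starts at $j$ length $\lfloor ja_t^{-1/6}\rfloor$. The last bin may be shorter.
- The *bottom band* is $B=[K,k]$.

**Measurements** Choose a uniformly random set $\mathcal T\subseteq\{0,\dots,T-1\}$ of size $\min(h,T)$. Request the following sorts, and average each statistic over the sorts in its row.

| Band | Sorts | Statistics |
|---|---|---|
| $H_\ell$ | $r_\ell$ Poisson sorts of rate $8^\ell$ | $Y_i$ for $i\in H_\ell$ |
| $H_\ell$ | $r_\ell$ Poisson sorts of rate $8^\ell b_\ell$ | $Z_{ij}$ for $i,j$ in a common bin |
| $M_t$, $t\in\mathcal T$ | one Poisson sort of rate $a_t$ | $Y_i$ for $i\in M_t$ |
| $B$ | $r$ Poisson sorts of rate $K$ | $Z_{ij}$ for $i,j\in B$ |
| $B$ | $r$ sorts of size one | $\mathbb I(\text{the first symbol is in }B)$ |

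Collect the averages in a vector $\hat u$. Let $u(q)$ be its mean when the measurement sorts are drawn from $q$.

**Snapping** Consider a vector $v$ of the same shape as $\hat u$, with coordinates $y_i$, $z_{ij}$ and $w$ for the three types of statistic. With $I$ ranging over bins, define the seminorm
$$
\begin{aligned}
\|v\|_\star={}&\sum_{\ell<L}\frac1{8^\ell}\Bigg[\sum_{I\subseteq H_\ell}|y(I)|+\max_{S\subseteq H_\ell,\ |S|\le2b_\ell^2}\ \sum_{i\in S}|y_i|+b_\ell^{-3/2}\sum_{I\subseteq H_\ell}\sum_{i,j\in I}|z_{ij}|\Bigg]\\
&+\sum_{t\in\mathcal T}\frac1{a_t}\sum_{I\subseteq M_t}|y(I)|+\frac1{K|B|}\sum_{i,j\in B}|z_{ij}|+|w|.
\end{aligned}\tag{1}
$$
Let $\hat q$ minimize $\|\hat u-u(q)\|_\star$ over $q\in\mathcal S_k^\downarrow$. The estimator gives probability $\hat q_j$ to the $j$th symbol of the ordering sort.

For Zipfian laws with $s$ in a given interval $[s_0,s_1]$, we use the simpler ***Sort Twice and Snap*** estimator. It requests two Poisson sorts of rate $n$, with statistics $Y_i$ and $Y_i'$, and computes their overlap $W=\sum_iY_iY_i'$. It chooses $\hat s\in[s_0,s_1]$ to minimize $|\omega(\hat s)-W|$, where
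$$\omega(s)=\sum_{j\le k}\big(1-e^{-n\zeta_s(j)}\big)^2.$$
It then gives probability $\zeta_{\hat s}(j)$ to the $j$th symbol of the first sort.

## 4 ERROR BOUNDS

We state the results here, explain them in Section 5, and prove them in the appendices.

**Theorem 4.1** (Limiting Risk)**.** *For all $k\ge2$ and $m\ge0$,*
$$\left|R(k,m)-2\Big(1-\frac m{\log^*k}\Big)_+\right|\le\frac C{(\log^*k)^{1/5}}.$$

Thus, for fixed $\epsilon\in(0,2)$ and $k\to\infty$, risk $\epsilon$ takes $(1-\epsilon/2+o(1))\log^*k$ sorts. The error term decays far too slowly to describe any real alphabet. The next theorem has no such term.

**Theorem 4.2** (Parametric Decay)**.** *For all $k\ge2$ and $m\ge1$,*
$$R(k,m)\ge\frac c{\sqrt m}\qquad\text{and}\qquad R(k,\log^*k+m)\le\frac C{\sqrt m}.$$
*The upper bound is attained by an estimator whose expected total number of observations is at most $Ckm$.*

Together the theorems show that, uniformly in $k\ge2$ and $0<\epsilon\le1/2$,
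$$\min\{m:R(k,m)\le\epsilon\}=\Theta\big(\log^*k+\epsilon^{-2}\big).$$
The estimator uses $O(k/\epsilon^2)$ observations on average. This is the order required when the whole sample is visible (Han et al., 2015).

In both theorems, the upper bounds choose every batch size before seeing any data. The lower bounds allow adaptive sizes. They remain true if the order of the probabilities is known and the sorts display their ties.

**Theorem 4.3** (Zipfian Laws With Unknown Decay)**.** *Fix $1<s_0<s_1$ and $\beta\ge2$, and let $k=\lfloor n^\beta\rfloor$. For each $s\in[s_0,s_1]$, Sort Twice and Snap satisfies*
$$\sup_{p\in\mathcal P_{s,k}}\mathbb E\|\hat p-p\|_1=O\big(n^{\frac1s-1}+n^{-\frac1{2s}}\big).$$
*The minimax risk of one-sort estimators over $\mathcal P_{s_0,k}\cup\mathcal P_{s_1,k}$ stays bounded away from zero as $n\to\infty$.*

For $s\le3/2$ the bound is $O(n^{1/s-1})$. By Theorem 4.1 of Jacobs et al. (2025), this is the rate of the EPE, which sees all the counts.

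## 5 PROOF SKETCHES

### 5.1 What One Sort Can Measure

Suppose the order is known, so that $p_j\le1/j$. In a batch of size $a$, a symbol of rank beyond $a$ has expected count at most one. Its presence is therefore about as informative as its count.

The first $a$ places of the sort contain all the observed symbols, padded with uniformly random unobserved ones. Little of this padding has rank below $\delta k$. Hence the sort acts like $a$ observations on the ranks from $a$ to $\delta k$.

By Birgé's binning, $a$ observations suffice for a monotone distribution on $2^{\sqrt a}$ ranks. One sort thus covers the ranks from $a$ to $2^{\sqrt a}$, and at most $\log^*k$ sorts cover all the tower bands.

### 5.2 The Parametric Rate

Using $r$ sorts on each head band would cost a factor $\log r$. We avoid this by measuring bin totals and differences within bins separately. Pooling $b$ symbols reduces the noise in the totals by $\sqrt b$. Batches that are $b$ times larger reduce the noise in the differences by $\sqrt b$, provided the bin is nearly flat. Monotonicity forces most bins to be nearly flat. The number of sorts per band can then decay geometrically toward the middle of the head.

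### 5.3 What One Sort Cannot Measure

We arrange the symbols in levels of geometrically growing size, with probabilities constant within a level and well separated between levels. A sort of size $n$ lists the first $c\log n$ or so levels in their known order, and reveals almost nothing about their masses. It also contains observations from at most $n$ levels.

A sort therefore helps only between level $\log n$ and level $n$, roughly. We place equal mass in each of $(1-o(1))\log^*k$ such ranges.

## 6 DISCUSSION AND OPEN PROBLEMS

The values that Sort and Snap takes as given can be learned by sorting, for every distribution. Since $\log^*k\le5$ for $k\le2^{65536}$, the number of lists needed in practice is governed by the accuracy alone.

We have not optimized constants or bounded the time needed to minimize (1). Our estimator also depends on choosing the batch sizes. *Which classes of distributions, beyond those of Theorem 4.3, can be estimated from a bounded number of sorts of equal size?* We also leave open whether the rate in Theorem 4.3 is the best possible with two sorts.

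## A PERFORMANCE OF TOWER SORT AND SNAP

### A.1 Standard facts

Let $X$ have independent $\mathrm{Poi}(\lambda_j)$ coordinates. For a bounded function $\phi$, let $\nabla_j\phi$ be its change when $X_j$ increases by one. Then
$$\frac{\partial}{\partial\lambda_j}\mathbb E\phi(X)=\mathbb E\nabla_j\phi(X),\qquad\operatorname{Var}\phi(X)\le\sum_j\lambda_j\,\mathbb E(\nabla_j\phi(X))^2.\tag{2}$$
The second statement is the Poisson Poincaré inequality (Last and Penrose, 2017, Chapter 18).

The affinity of two laws $P,P'$ is $\sum_x\sqrt{P(x)P'(x)}$. For $\mathrm{Poi}(\lambda)$ and $\mathrm{Poi}(\mu)$ it equals $\exp(-(\sqrt\lambda-\sqrt\mu)^2/2)$. Their total variation distance is therefore at most $|\sqrt\lambda-\sqrt\mu|$.

Decreasing rearrangement does not increase $L_\theta$ distances for $\theta\ge1$. Suppose $\tilde p$ is obtained from $p$ by renaming the symbols in decreasing order of a nonnegative vector $x$. For any increasing $\phi$ applied coordinatewise, the triangle inequality through $\phi(x^\downarrow)$ gives
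$$\|\phi(\tilde p)-\phi(p^\downarrow)\|_\theta\le2\|\phi(x)-\phi(p)\|_\theta.\tag{3}$$

### A.2 The statistics of one sort

**Lemma A.1.** *Consider a Poisson sort of rate $a\le k/4$. For $p,q\in\mathcal S_k$ and $e=p-q$,*
$$\mathbb E_pY_i-\mathbb E_qY_i=a(\gamma_ie_i+\rho_i),\qquad0<\gamma_i\le1,\qquad|\rho_i|\le\frac{6\|e\|_1}k,\tag{4}$$
*where $\gamma_i\ge1/4$ whenever $ap_i,aq_i\le1$. Moreover, for every $I\subseteq[k]$,*
$$\operatorname{Var}_pY(I)\le7a\big(p(I)+|I|/k\big).\tag{5}$$

*Proof.* Let $D\le N$ be the number of distinct symbols observed. Every observed symbol has $Y_i=1$. Given the counts, an unobserved symbol has $Y_i=0$ with probability $\psi$, where $\psi=(k-N)/(k-D)$ if $N<k$ and $\psi=0$ otherwise. In both cases
$$1-\psi\le N/k.\tag{6}$$

An additional observation raises $N$ by one and $D$ by at most one. It therefore changes $\psi$ by at most $\xi$, where $\xi=1/(k-D)$ if $N<k$ and $\xi=0$ otherwise. Whenever $N$ is Poisson with mean at most $k/4$, Chebyshev's inequality gives
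$$\mathbb E\xi\le2/k+\mathbb P(N>k/2)\le6/k.$$

We have $\mathbb E_pY_i=1-e^{-ap_i}G_i(p)$, where $G_i(p)=\mathbb E_p[\psi\mid X_i=0]$. By (6), $3/4\le G_i\le1$. Applying the derivative formula in (2) to the other counts, along the segment from $q$ to $p$, gives $|G_i(p)-G_i(q)|\le6a\|e\|_1/k$. Now
$$\mathbb E_pY_i-\mathbb E_qY_i=(e^{-aq_i}-e^{-ap_i})G_i(p)+e^{-aq_i}\big(G_i(q)-G_i(p)\big).$$
The mean value theorem yields (4), with $\gamma_i\ge\frac34\exp(-1)>\frac14$ when $ap_i,aq_i\le1$.

For (5), let $O_I$ be the number of unobserved symbols in $I$. Given the counts, the number of these with $Y_i=1$ is hypergeometric. Its variance is at most its mean, and by (6) that mean is at most $|I|N/k$. So the expected conditional variance of $Y(I)$ is at most $a|I|/k$.

The conditional mean of $Y(I)$ is $|I|-O_I\psi$. An additional observation outside $I$ changes it by at most $O_I\xi\le1$, and one inside $I$ changes it by at most $2$. By (2), its variance is at most
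$$4ap(I)+a\,\mathbb E[O_I\xi]\le4ap(I)+6a|I|/k.$$
Adding the two contributions proves (5). □

**Lemma A.2.** *Consider a Poisson sort of any rate $a>0$. Let $p,q\in\mathcal S_k$, $e=p-q$, $d_i=|\sqrt{p_i}-\sqrt{q_i}|$ and $z_{ij}=\mathbb E_pZ_{ij}-\mathbb E_qZ_{ij}$. Then*
$$|z_{ij}|\le\sqrt a\,(d_i+d_j).\tag{7}$$
*Suppose further that $b\ge1$, that the numbers $ap_i$ for $i\in I$ lie in $[0,b]$ and differ from one another by at most $1$, and that the same holds for $q$. Then for any weights $\gamma_i\in[1/4,1]$,*
$$\sum_{i\in I}|e_i|\le4\Big|\sum_{i\in I}\gamma_ie_i\Big|+\frac{C\sqrt b}{a|I|}\sum_{i,j\in I}|z_{ij}|.\tag{8}$$

*Proof.* For independent $X\sim\mathrm{Poi}(\lambda)$ and $X'\sim\mathrm{Poi}(\mu)$, put
$$g(\lambda,\mu)=\mathbb P(X>X')+\tfrac12\mathbb P(X=X').$$
Then $\mathbb E_pZ_{ij}=g(ap_i,ap_j)$, including when $i=j$. The total variation bound in Section A.1 gives (7).

By (2), $\partial_\mu g\le0$ and $\partial_\lambda g\ge\frac12\mathbb P(X=X')$. Consider the convex region where $\lambda,\mu\in[0,b]$ and $|\lambda-\mu|\le1$. There the affinity of $X$ and $X'$ is at least $\exp(-1/2)$. By the Chebyshev and Cauchy–Schwarz inequalities, the values $x$ with $|x-\lambda|>3\sqrt\lambda$ contribute at most $1/3$ to it. At most $6\sqrt b+1$ values remain, so Cauchy–Schwarz gives
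$$\mathbb P(X=X')\ge\frac{(\exp(-1/2)-1/3)^2}{6\sqrt b+1}.$$
Hence $\partial_\lambda g\ge c/\sqrt b$ throughout the region.

Fix $j\in I$. Exchanging $p$ and $q$ if necessary, assume $e_j\ge0$. If $i\in I$ has $e_i<0$, the mean value theorem gives $z_{ij}\le-ca|e_i|/\sqrt b$. Therefore
$$\frac14\sum_{i\in I}|e_i|\le\sum_{i\in I}\gamma_ie_i+2\sum_{i\in I:\,e_i<0}|e_i|\le\Big|\sum_{i\in I}\gamma_ie_i\Big|+\frac{C\sqrt b}a\sum_{i\in I}|z_{ij}|.$$
Averaging over $j\in I$ proves (8). □

### A.3 The cost of the design

**Lemma A.3.** *We have $T\le\Lambda$ and*
$$\sum_{\ell<L}(b_\ell r_\ell)^{-1/2}+\sum_{t<T}a_t^{-1/6}\le\frac C{\sqrt r}.\tag{9}$$
*The estimator requests at most $h+C_0r$ sorts, for an absolute integer $C_0$. Their expected total size is at most $Ckr$.*

*Proof.* Suppose $T\ge1$, so that $a_0\ge64r^3$. Put $x_t=\sqrt{a_t}/4\ge2$. For $t+1<T$ we have $x_{t+1}\ge2^{2x_t-2}\ge2^{x_t}$. Hence $T\le\log^*x_{T-1}\le\Lambda$. Also $a_{t+1}\ge2a_t$ for these $t$, which bounds the second sum in (9) and gives $\sum_{t<T}a_t\le2K$.

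Each power of two occurs at most twice among the $b_\ell$. The first sum in (9) is thus at most $r^{-1/2}\sum_\ell b_\ell^{-1/4}\le C/\sqrt r$. Likewise $\sum_\ell r_\ell\le Cr+L\le Cr$, because $8^L\le512r^3$. This bounds the number of sorts.

Finally, $r_\ell\le r$ and $\sum_{\ell<L}8^\ell b_\ell\le\sum_{\ell<L}8^\ell2^{L-\ell}\le8^L\le k$. Adding the sizes and rates of all the sorts gives the last claim. □

### A.4 The measurements determine a monotone distribution

Fix $\mathcal T$, and let $U=\bigcup_{t\notin\mathcal T}M_t$ be the set of unmeasured symbols.

**Lemma A.4.** *For $p,q\in\mathcal S_k^\downarrow$,*
$$(1-48\delta)\|p-q\|_1\le2p(U)+C\|u(p)-u(q)\|_\star+C/\sqrt r.$$

*Proof.* Let $e=p-q$ and $v=u(p)-u(q)$, with coordinates named as in (1). Write $\operatorname{osc}_Ip=\max_{i\in I}p_i-\min_{i\in I}p_i$.

Monotonicity gives $p_i,q_i\le1/i$. On each head band and each measured tower band, the rate $a$ used for $Y_i$ is the left endpoint of the band. So (4) holds there with $\gamma_i\in[1/4,1]$, and every subset $I$ of the band satisfies
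$$\Big|\sum_{i\in I}\gamma_ie_i\Big|\le\frac{|y(I)|}a+\frac{6|I|\,\|e\|_1}k.\tag{10}$$

*Head bands.* Let $a=8^\ell$ and $b=b_\ell$. Call a bin $I$ flat if $\operatorname{osc}_Ip$ and $\operatorname{osc}_Iq$ are both at most $1/(ab)$. The oscillations of $p$ over the bins of $H_\ell$ sum to at most $1/a$, and so do those of $q$. Hence at most $2b$ bins are not flat, and they contain at most $2b^2$ symbols. Applying (10) to each such symbol alone gives
$$|e_i|\le\frac{4|y_i|}a+\frac{24\|e\|_1}k.$$
On a flat bin, (8) applies with rate $ab$. Combined with (10), it gives
$$\sum_{i\in I}|e_i|\le\frac{4|y(I)|}a+\frac{24|I|\,\|e\|_1}k+\frac C{ab^{3/2}}\sum_{i,j\in I}|z_{ij}|.$$

*Measured tower bands.* On a bin $I\subseteq M_t$, either all the $e_i$ have the same sign, or every $|e_i|$ is at most $\operatorname{osc}_Ip+\operatorname{osc}_Iq$. Using (10) in the first case, we get
$$\sum_{i\in I}|e_i|\le\frac{4|y(I)|}{a_t}+\frac{24|I|\,\|e\|_1}k+|I|(\operatorname{osc}_Ip+\operatorname{osc}_Iq).$$
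Since $|I|\le a_t^{-1/6}\min I$,
$$\sum_{I\subseteq M_t}|I|\operatorname{osc}_Ip\le a_t^{-1/6}\sum_{i<k}i(p_i-p_{i+1})\le a_t^{-1/6}.$$
The same bound holds for $q$.

*Bottom band.* Apply (8) with rate $K$, $b=1$ and all weights equal to $1$. This gives
$$\sum_{i\in B}|e_i|\le4|w|+\frac C{K|B|}\sum_{i,j\in B}|z_{ij}|.$$

The head and tower bands contain fewer than $K\le\delta k$ symbols. Summing over bands and using (9), we obtain
$$\sum_{i\notin U}|e_i|\le C\|v\|_\star+24\delta\|e\|_1+C/\sqrt r.$$
The lemma follows because $\|e\|_1=2\sum_i(e_i)_+\le2p(U)+2\sum_{i\notin U}|e_i|$. □

### A.5 Measurement error and ordering error

**Lemma A.5.** *For every $p\in\mathcal S_k$ and every choice of $\mathcal T$, we have $\mathbb E\|\hat u-u(p^\downarrow)\|_\star\le C/(\delta\sqrt r)$.*

*Proof.* Condition on the ordering sort, and first take $v=\hat u-u(\tilde p)$, which has mean zero. Suppose a band has $\nu$ bins and its $Y_i$ are averaged over $r'$ sorts of rate $a$. By (5) and Cauchy–Schwarz,
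$$\frac1a\sum_I\mathbb E|y(I)|\le\sqrt{\frac{14\nu}{ar'}}.\tag{11}$$

In a tower band, each complete bin multiplies the starting point by at least $1+a_t^{-1/6}/2$. Thus $\nu\le Ca_t^{1/6}\log a_{t+1}\le Ca_t^{2/3}$, and (11) is at most $Ca_t^{-1/6}$.

In a head band, write $a=8^\ell$ and $b=b_\ell$. Then $\nu=7a/b$, $b^3\le a$, and each coordinate of $v$ has variance at most $1/r_\ell$. The three terms of (1) for this band have expectations at most
$$\sqrt{\frac{98}{br_\ell}},\qquad\frac{\sqrt{2b^2}}a\sqrt{\frac{7a}{r_\ell}}\le\sqrt{\frac{14}{br_\ell}},\qquad\frac{7ab}{ab^{3/2}\sqrt{r_\ell}}=\frac7{\sqrt{br_\ell}}.$$
The middle bound uses Cauchy–Schwarz over $S$.

The bottom band contributes at most $(|B|/K+1)/\sqrt r$, and $K>\delta k/8$. With (9), these bounds give
$$\mathbb E\|\hat u-u(\tilde p)\|_\star\le C/(\delta\sqrt r).\tag{12}$$

Next take $v=u(\tilde p)-u(p^\downarrow)$, and put $d_i=|\sqrt{\tilde p_i}-\sqrt{p_i^\downarrow}|$. By (4), the terms of (1) involving $y$ and $w$ total at most $C\|\tilde p-p^\downarrow\|_1$. By (7), those involving $z$ total at most
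$$2\sum_{\ell<L}8^{-\ell/2}d(H_\ell)+2K^{-1/2}d(B)\le\frac C{\sqrt\delta}\sum_{i\le k}\frac{d_i}{\sqrt i}\le\frac{Ck^{1/4}}{\sqrt\delta}\|d\|_4.$$
The last step is Hölder's inequality.

Let $n=kr$, and apply (3) with $x$ the empirical proportions of the ordering batch. This gives $\mathbb E\|\tilde p-p^\downarrow\|_1\le2\sqrt{k/n}=2/\sqrt r$.

A binomial variable $X$ with mean $\lambda$ satisfies $\mathbb E(\sqrt X-\sqrt\lambda)^4\le4$. To see this, bound the fourth power by $(X-\lambda)^2$ when $\lambda\le1$, and by $(X-\lambda)^4/\lambda^2$ otherwise. So (3), with $\phi$ the square root and $\theta=4$, gives $\mathbb E\|d\|_4\le2(4k/n^2)^{1/4}$.

Therefore $\mathbb E\|u(\tilde p)-u(p^\downarrow)\|_\star\le C/\sqrt{\delta r}$. Adding (12) completes the proof. □

### A.6 Upper bounds in Theorems 4.1 and 4.2

The choice of $\hat q$ gives $\|u(\hat q)-u(p^\downarrow)\|_\star\le2\|\hat u-u(p^\downarrow)\|_\star$. Since $T\le\Lambda$, each tower band is unmeasured with probability at most $(1-h/\Lambda)_+$. The same quantity therefore bounds $\mathbb E\,p^\downarrow(U)$.

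The loss is $\|\hat q-\tilde p\|_1\le\|\hat q-p^\downarrow\|_1+\|p^\downarrow-\tilde p\|_1$, and the second term has mean at most $2/\sqrt r$. Lemma A.4, applied to $p^\downarrow$ and $\hat q$, and Lemma A.5 now give
$$\mathbb E\|\hat p-p\|_1\le\frac2{1-48\delta}\Big(1-\frac h\Lambda\Big)_++\frac C{\delta\sqrt r}.\tag{13}$$

For Theorem 4.1 we may assume that $\Lambda$ is large. Take $\delta=\Lambda^{-1/5}$ and $r=\lceil\Lambda^{4/5}\rceil$. If $m\ge C_0r$, use (13) with $h=m-C_0r$. Otherwise the bound $R(k,m)\le2$ suffices.

For Theorem 4.2, take $\delta=1/100$, $h=\Lambda$ and $r=\lfloor m/C_0\rfloor$, and use (13) and Lemma A.3. This requires $m\ge C_0$ and $k\ge100$. If $m<C_0$ the claim is trivial. If $k<100$, request $m$ sorts of size one and use the EPE, whose risk is at most $\sqrt{k/m}$. □

## B MINIMAX LOWER BOUNDS

### B.1 A family of hard distributions

Assume $\Lambda$ is large, and set
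$$Q=2\Lambda^2,\qquad\tau=\Lambda-1-\log^*(2\Lambda^7).$$
Take consecutive sets of symbols called *levels*, with $Q^\ell$ symbols in level $\ell=1,2,\dots$. Divide the levels into consecutive *groups* of $\Lambda$ levels each.

Divide the groups into $\tau$ *stages*, starting from $n_0=1$. Stage $t$ consists of the next $\Gamma_t=\Lambda^2n_{t-1}$ groups. If its last level is $\ell_t$, put
$$A_t=Q^{2\ell_t},\qquad n_t=A_t^7.$$

The first $t$ stages contain at most $2Q^{\ell_t}\le A_t$ symbols. We check that all the stages fit in $[k]$. Since $\ell_t\le\Lambda^4n_{t-1}$, we have $n_t=Q^{14\ell_t}\le2^{\Lambda^7n_{t-1}}$. The numbers $x_t=2\Lambda^7n_t$ thus satisfy
$$x_t\le x_{t-1}2^{x_{t-1}/2}\le2^{x_{t-1}}.$$
Hence $\log^*x_\tau\le\tau+\log^*(2\Lambda^7)<\Lambda$, and so $A_\tau\le x_\tau<k$.

Now draw $p$ at random. Every group in stage $t$ has mass $w_t=1/(\tau\Gamma_t)$. Independently for each group $j$, choose one of its levels $V_j$ uniformly at random. Each of the other levels of the group has mass $w_t/\Lambda^2$, and $V_j$ has the rest. Mass is uniform within each level, and unused symbols have probability zero.

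Because $w_t$ decreases and $Q=2\Lambda^2$, the probability of a symbol falls by a factor of at least two from each level to the next. In particular $p\in\mathcal S_k^\downarrow$. Also $\tau\Gamma_t\le\ell_t$ and $\ell_t\Lambda^2\le Q^{\ell_t}$. Every symbol in the first $t$ stages therefore has probability at least $w_t/(\Lambda^2Q^{\ell_t})\ge1/A_t$.

**Lemma B.1.** *Fix any such $p$, a stage $t\ge1$, and a sample size $n\ge n_t$. With probability at least $1-\Lambda^{-2}$, the counts in the first $t$ stages are distinct, decrease from level to level, and exceed all other counts.*

*Proof.* Write $A=A_t$, and let $\bar p$ be the EPE. The probability of a symbol in these stages exceeds that of any unused symbol, and of any symbol in a later level, by at least $1/(2A)$. All such pairs are correctly ordered if $\|\bar p-p\|_2<1/(4A)$. Since $\mathbb E\|\bar p-p\|_2^2\le1/n$, this fails with probability at most $16A^2/n$.

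Let $i\ne j$ lie in the same level, and put $S=X_i+X_j$. Given $S$, the count $X_i$ is $\mathrm{Bin}(S,1/2)$. Therefore
$$\mathbb P(X_i=X_j)\le\mathbb E(1+S)^{-1/2}\le\big(\mathbb E(1+S)^{-1}\big)^{1/2}\le(2np_i)^{-1/2}\le\sqrt{A/n}.$$
There are at most $A^2$ pairs. The total failure probability is at most $16A^{-5}+A^{-1}\le\Lambda^{-2}$. □

### B.2 Lower bound in Theorem 4.1

We may assume that $\Lambda$ is large and $m\le\Lambda$. Sorts of size zero carry no information. Assign a sort of size $n\ge1$ to the largest $t\in[\tau]$ with $n_{t-1}\le n$. Then $n<n_t$ unless $t=\tau$.

Define a *modified sort* by moving the symbols of stages $1,\dots,t-1$ to the front, level by level, keeping the order within each level. If ties are displayed, display only those among the remaining symbols.

By Lemma B.1, the modified sort equals the true sort with probability at least $1-\Lambda^{-2}$, conditionally on $p$ and the past. Run the estimator on both versions until they first differ. This coupling shows that modifying all the sorts changes its expected loss by at most $2m/\Lambda^2\le2/\Lambda$.

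Permuting the symbols within a level leaves the law of the sample unchanged. The orders within the moved levels are therefore uniform, mutually independent, and independent of the rest of the list. Consequently a modified sort can be simulated exactly as follows.

1. Draw the number of observations in each group. Its law does not depend on the $V_j$.
2. Look up $V_j$ for each group in stages $t,\dots,\tau$ that received an observation, and distribute its observations accordingly.
3. List the earlier levels, each in uniformly random order. Then list the remaining symbols by count.

The groups looked up in stage $t$ have total mass at most $1/\tau$. In each later stage $t'$, at most $n\le n_{t'-1}$ groups are looked up, with total mass at most $1/(\tau\Lambda^2)$. Over all $m$ sorts, the groups looked up thus have mass at most $m/\tau+1/\Lambda$.

Condition on the full record of the simulation, including $\hat p$. For a group $F$ that was never looked up, the chosen level is still uniform among its $\Lambda$ levels. The other levels of $F$ have total mass at most $p(F)/\Lambda$. Hence
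$$\mathbb E\Big[\sum_{i\in F}\min(\hat p_i,p_i)\ \Big|\ \text{record}\Big]\le\frac{\hat p(F)+p(F)}\Lambda.$$
Summing over these groups, and adding the mass of those looked up, gives $\mathbb E\sum_i\min(\hat p_i,p_i)\le m/\tau+3/\Lambda$.

Since $\|\hat p-p\|_1=2-2\sum_i\min(\hat p_i,p_i)$, returning to the true sorts yields
$$R(k,m)\ge2\Big(1-\frac m\tau\Big)-\frac8\Lambda.$$
Finally, $m/\tau-m/\Lambda\le(\Lambda-\tau)/\tau\le C\Lambda^{-1/5}$. □

### B.3 Lower bound in Theorem 4.2

Let $p_\theta=(\theta,1-\theta,0,\dots,0)$ with $\theta\in[2/3,3/4]$. A sort of size $n\ge1$, even with its ties displayed, depends on the sample only through which of these five events occurs:
$$X_1=0,\qquad0<X_1<n/2,\qquad X_1=n/2,\qquad n/2<X_1<n,\qquad X_1=n.$$
By Hoeffding's inequality, the events other than the fourth have total probability at most $\epsilon_n=e^{-n/18}+(3/4)^n$.

The binomial score has mean zero and absolute value at most $4n$. So the probability $P(\theta)$ of any event satisfies $|P'|\le4n\min(P,1-P)$. Summing over the nonempty events, the Fisher information is at most
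$$\sum\frac{(P')^2}P\le16n^2\sum\min(P,1-P)\le32n^2\epsilon_n\le C,$$
uniformly in $n$.

Integrating the derivative of $\sqrt P$ shows that the affinity between sorts from $p_\theta$ and $p_{\theta+\eta}$ is at least $1-C\eta^2$, for every size. Conditioning on one sort at a time, the affinity between two full transcripts is at least $(1-C\eta^2)^m$, even with adaptive sizes. For $\theta=2/3$ and $\eta=c/\sqrt m$ with $c$ small, this is at least $1/2$.

By Le Cam's two-point method (Tsybakov, 2009, Chapter 2), affinity at least $1/2$ forces one of the two risks to be at least $\|p_\theta-p_{\theta+\eta}\|_1/16=\eta/8$. □

## C ZIPFIAN LAWS WITH UNKNOWN DECAY

We prove Theorem 4.3. In this appendix $n$ is large, and constants may depend on $s$, $s_0$ and $s_1$.

*The overlap.* Let $W_0\le W$ be the number of symbols observed in both batches. It is a sum of independent indicators with mean $\omega(s)$. Hence
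$$\operatorname{Var}W_0\le\omega(s)\le\sum_j\min(1,nj^{-s})^2\le Cn^{1/s}.$$
A symbol counted by $W-W_0$ has both indicators equal to one, but is unobserved in some batch. By (6) and the independence of the batches,
$$\mathbb E(W-W_0)\le\frac{2n}k\sum_i\mathbb EY_i\le\frac{2n^2}k\le2.$$
Therefore $\mathbb E|W-\omega(s)|\le Cn^{1/(2s)}$.

*The decay rate.* For $t\in[s_0,s_1]$, put $\mu_t=\sum_j\zeta_t(j)\log j\le C$. Then $\partial_t\zeta_t(j)=\zeta_t(j)(\mu_t-\log j)$. This gives $\|\zeta_t-\zeta_s\|_1\le C|t-s|$ and
$$\omega'(t)=\sum_j\kappa(n\zeta_t(j))(\mu_t-\log j),\qquad\kappa(x)=2xe^{-x}(1-e^{-x})\in[0,1].$$
The positive terms total $O(1)$. At least $cn^{1/t}$ indices satisfy $1\le n\zeta_t(j)\le2$, and each contributes at most $-c\log n$. Thus $\omega'(t)\le-cn^{1/t}\log n$ throughout $[s_0,s_1]$.

Integrate over the part of the interval between $s$ and $t$ that lies within $1/\log n$ of $s$. This gives
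$$|\omega(t)-\omega(s)|\ge cn^{1/s}\min(1,|t-s|\log n)\ge cn^{1/s}|t-s|.$$
Since $|\omega(\hat s)-\omega(s)|\le2|W-\omega(s)|$, we conclude that $\mathbb E\|\zeta_{\hat s}-\zeta_s\|_1\le Cn^{-1/(2s)}$.

*The order.* Let $X$ be the counts of the first batch. By (3), the loss is at most $\|\zeta_{\hat s}-\zeta_s\|_1+2\|X/n-p\|_1$. Moreover,
$$\mathbb E\|X/n-p\|_1\le2\sum_j\min\big(j^{-s},\,j^{-s/2}n^{-1/2}\big).$$
Splitting the sum at $j=n^{1/s}$ bounds it by $O(n^{1/s-1})$ if $s<2$, and by $O(n^{-1/2}\log n)=O(n^{-1/(2s)})$ if $s\ge2$. This proves the upper bound.

*One sort.* Label $\zeta_s$ uniformly at random. A single sort of any size is then a uniformly random list, whatever the value of $s$. So the output $\hat p$ has the same law for $s_0$ as for $s_1$. Since $\|\hat p-p\|_1\ge\|\hat p^\downarrow-\zeta_s\|_1$, one of the two average risks is at least
$$\tfrac12\|\zeta_{s_0}-\zeta_{s_1}\|_1\ge\tfrac12|\zeta_{s_0}(1)-\zeta_{s_1}(1)|.$$
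The right side has a positive limit as $k\to\infty$. □
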